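# Multi-Model Federated Averaging Beyond the 1/T Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** In multi-model federated learning, one pool of clients trains several unrelated models, and each client works on a single model per round. Bhuyan, Moharir and Joshi showed that a round-robin version of FedAvg has error $\mathcal O(1/T)$ after $T$ rounds on smooth, strongly convex losses. We give a version with error $\mathcal O(1/T^2)$ under weaker assumptions on the losses. If the Hessians are Lipschitz, a second version has error $\mathcal O(1/T^3)$. Clients keep no state and take at most two gradient steps per round, and the server stores only the current models. The new ingredient is a fixed pattern of negative local learning rates. We prove that with stable nonnegative learning rates, no data-independent policy does better than $1/T$ and $1/T^2$, respectively.

**Keywords:** Federated Learning · Client Scheduling · Optimization

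## 1 Introduction

In Federated Learning (FL), a server trains a model on data that stays with the clients. The standard algorithm, FedAvg [3], sends the model to some clients, lets them take a few gradient steps, and averages their updates. Only the model is carried from one round to the next.

Multi-model FL [2] shares $N$ clients among $M$ models, so each model sees a fraction of the clients in any round. The work closest to ours is by Bhuyan, Moharir and Joshi [1], who analyse a round-robin policy called MFA-RR. Their Theorem 2 bounds its distance to the optimizer by $\mathcal O(M/T)$. It assumes smooth and strongly convex local losses, bounded gradients, and a local sample that grows to the full dataset.

This rate is limited by the fact that different clients compute their gradients at different points. The usual remedy is to store old gradients or old models. We show that the leading effect of the mismatch can be removed without storing anything, even when the losses have no second derivative.

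### 1.1 Our Contributions

We propose Multi-FedAvg-Undo (MFA-Undo), in which two clients update a model together and then undo their updates one at a time. What remains is a small correction to the model. A sequence of these corrections reproduces a centralized gradient step up to third order in the step size.

The error of MFA-Undo is $\mathcal O(1/T^2)$ (Theorem 1). We need neither bounded gradients nor convex local losses. If the per-sample losses are smooth, the growing sample size can be dropped too (Corollary 1). A variant, MFA-Undo4, has error $\mathcal O(T^{-2-\alpha})$ when the Hessians are $\alpha$-Hölder (Theorem 2).

We also prove a lower bound for stable policies with nonnegative learning rates, which we call descent-only (Theorem 3). Table 1 summarizes the results. The improvement is in the exponent of $T$, and the constants grow polynomially with $N$ (Remark 2).

**Table 1.** Distance to the optimizer after $T$ rounds, with other parameters fixed.

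| | Lipschitz gradients | Lipschitz Hessians as well |
|---|---|---|
| MFA-RR [1] | $\mathcal O(1/T)$ | $\mathcal O(1/T)$ |
| Every descent-only policy | $\Omega(1/T)$ | $\Omega(1/T^2)$ |
| This work | $\mathcal O(1/T^2)$ | $\mathcal O(1/T^3)$ |

### 1.2 Related Work

FedAvg with cyclic or reshuffled participation was studied further by Cho et al. [4] and Malinovsky et al. [5]. Their rates for FedAvg, like those for random reshuffling [6], correspond to a distance of order $1/T$ up to logarithms. Liu [7] recently extended the theory of random reshuffling to large step sizes. Rajput et al. [8] proved that in high dimension no choice of permutations improves the exponent for constant-step SGD. We know of no published rate better than $1/T$ for the algorithms and losses of Section 2 under Assumptions 1 and 2 alone.

Faster rates are known with additional state. Control variates give linear convergence [9]. So does keeping a second copy of the model while gradients are collected over several rounds. Shaw and Whalley [10] obtain a mean squared bias of order $h^4$ at step size $h$, using a momentum buffer and a symmetric data order. Richardson–Romberg extrapolation lowers the bias by combining two runs [11, 12]. Our results concern FedAvg without such state, and we do not claim to outperform the linearly convergent methods.

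Several of our tools are known. Two gradient steps followed by halving the update form Heun's method. Composing a method with itself, using step fractions whose cubes sum to zero, is a classical device of Yoshida and Suzuki (see [13, Section II.4]). Theorem 3 is analogous to the Sheng–Suzuki order barrier for splitting with positive coefficients [14]. Matching an epoch to one deterministic step is the design principle in [15], and negative step sizes were used for min-max problems in [16]. The exchange operation of Section 3.1 is, to our knowledge, new. It gives second-order accuracy from Lipschitz gradients alone, where the usual Taylor expansion needs one more derivative.

## 2 Setting

There are $M\ge2$ models and $N$ clients, where $M$ divides $N$ and $M\le N/2$. Model $m$ has the global loss
$$F^{(m)}(w)=\frac1N\sum_{k=1}^N F_k^{(m)}(w),\qquad w\in\mathbb R^d .$$
In every round the clients are split into $M$ cohorts of equal size, one for each model. All statements below hold for each model, so we omit the superscript.

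Let $w_t$ be the global weight after $t$ rounds, and let $\mathcal S_t$ be its next cohort. Client $k\in\mathcal S_t$ starts from $w_t$, takes $E_{t,k}\in\{1,\dots,E\}$ gradient steps on $F_k$ with learning rate $\eta_{t,k}$, and reaches $u_{t,k}$. The server sets
$$w_{t+1}=w_t+\sum_{k\in\mathcal S_t}\omega_{t,k}\,(u_{t,k}-w_t),\qquad \omega_{t,k}\ge0. \tag{1}$$
A *policy* specifies the cohorts, step counts, learning rates and aggregation weights. These may be random and may depend on the horizon and on the constants below, but not otherwise on the losses.

**Assumption 1.** The global loss $F$ is $\mu$-strongly convex.

**Assumption 2.** Each $\nabla F_k$ is $L$-Lipschitz.

The next assumption is not used in Theorem 1.

**Assumption 3.** For some $\alpha\in(0,1]$ and $\rho\ge 0$, we have $\|\nabla^2F_k(w)-\nabla^2F_k(w')\|\le\rho\|w-w'\|^\alpha$ for all $k,w,w'$.

Let $w_*$ be the minimizer of $F$, and put $\kappa=L/\mu$ and $\zeta=\max_k\|\nabla F_k(w_*)\|$. The letters $c$ and $C$ denote positive absolute constants that may change between occurrences.

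### 2.1 Performance Metric

As in [1], the error of a policy $\mathcal P$ is
$$\Delta_{\mathcal P}(T)=\mathbb E\|w_T-w_*\|.$$
We write $\Delta_0=\|w_0-w_*\|$. Our policies are deterministic, so their bounds hold without the expectation.

## 3 Algorithms

### 3.1 Multi-FedAvg-Undo (MFA-Undo)

Fix a real number $h$, and let $\eta=h/N$ and $g_k=\nabla F_k$. An active client has aggregation weight $1/2$, and an idle client has weight $0$. An active client takes one step at rate $2\eta$, two steps at rate $\eta$, or two steps at rate $-\eta$. Its contribution to (1) is then, respectively,
$$\begin{aligned}
P_k(w)&=-\eta g_k(w) &&\text{(plain)},\\
D_k(w)&=-\tfrac\eta2\big[g_k(w)+g_k(w-\eta g_k(w))\big] &&\text{(do)},\\
U_k(w)&=+\tfrac\eta2\big[g_k(w)+g_k(w+\eta g_k(w))\big] &&\text{(undo)}.
\end{aligned}$$
Let $Q_k^j=P_k$ for $j=1$, and $Q_k^j=D_k$ for $j\ge2$. Algorithm 1 describes a *sweep* for one model, and Table 2 gives an example.

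**Algorithm 1.** Sweep$(h)$

1. **for** stage $j=1,\dots,N$ **do**
2. &emsp; **for** $i=j+1,\dots,N$ **do**
3. &emsp;&emsp; $w\gets w+Q_i^j(w)+D_j(w)$
4. &emsp;&emsp; $w\gets w+U_i(w)$
5. &emsp;&emsp; $w\gets w+U_j(w)$
6. &emsp; $w\gets w+Q_j^j(w)$

**Table 2.** The twelve updates of a sweep with three clients.

| Stage | Updates, in order |
|---|---|
| 1 | $P_2+D_1,\quad U_2,\quad U_1,\quad P_3+D_1,\quad U_3,\quad U_1,\quad P_1$ |
| 2 | $D_3+D_2,\quad U_3,\quad U_2,\quad D_2$ |
| 3 | $D_3$ |

We call lines 3–5 an *exchange*. Client $j$ is about to move the model in line 6, which will alter the later update of client $i$. The exchange compensates for this alteration in advance.

All $M$ models perform their sweeps concurrently. For model $m$, role $i$ is played by client $i+m \pmod N$. In lines 4, 5 and 6, different models need different clients, so each of these lines takes one round.

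In line 3, models $m\ne m'$ need a common client only if $m-m'\equiv\pm(i-j)\pmod N$. This conflict graph has degree at most two, so greedy colouring needs at most three colours. We serve one colour per round and fill the cohorts with idle clients. A sweep of all the models therefore takes
$$B=5\binom N2+N\le\tfrac52N^2$$
rounds, and no client trains two models in the same round.

In frame $l=0,1,\dots$, MFA-Undo runs Sweep$(h_l)$ with
$$h_l=\frac{8}{\mu(l+\gamma)}. \tag{2}$$
Given $T$ rounds, it completes as many frames as fit and idles for the rest.

**Remark 1.** The condition $M\le N/2$ only ensures that two active clients fit in a cohort. If cohorts may have unequal sizes, the same schedule works for every $M\le N$.

### 3.2 Multi-FedAvg-Undo with Four Sweeps (MFA-Undo4)

Here frame $l$ consists of Sweep$(a_sh_l)$ for $s=1,\dots,4$, where
$$(a_1,a_2,a_3,a_4)=\tfrac16(3,4,5,-6),\qquad \sum_s a_s=1,\qquad\sum_s a_s^3=0. \tag{3}$$
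The policy does not need to know $\alpha$ or $\rho$.

## 4 Convergence of MFA-Undo and MFA-Undo4

We now state the convergence guarantees. All proofs are in the Appendix.

**Theorem 1.** *There is an absolute constant $C$ such that, under Assumptions 1 and 2 and with $\gamma\ge C\kappa^{3/2}$,*
$$\Delta_{\text{MFA-Undo}}(T)\le\Big(\frac\gamma n\Big)^4\Delta_0+\frac{C\kappa^2\zeta}{\mu\,n^2}\qquad\text{for all }T\ge0,$$
*where $n=\lfloor T/B\rfloor+\gamma$.*

Thus $F(w_T)-F(w_*)=\mathcal O(T^{-4})$. Error $\epsilon$ is reached in $\mathcal O(\epsilon^{-1/2})$ rounds, compared with $\mathcal O(\epsilon^{-1})$ in [1].

Suppose each client has $\mathcal N$ data points. Theorem 2 of [1] allows a sample of size $\mathcal N_s(t)$ with $1-\mathcal N_s(t)/\mathcal N=\mathcal O(1/t)$. Since $\mathcal N_s(t)$ is an integer, this forces full gradients after finitely many rounds. Our exponent can be had without ever computing a full local gradient.

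**Corollary 1.** *Let Assumption 1 hold, and let $F_k=\frac1{\mathcal N}\sum_{y=1}^{\mathcal N}f_{k,y}$ with every $\nabla f_{k,y}$ $L$-Lipschitz. Run MFA-Undo with one role per data point. Then each client uses at most two data points per round, and Theorem 1 holds with $N$ replaced by $N\mathcal N$ and $\zeta$ by $\max_{k,y}\|\nabla f_{k,y}(w_*)\|$.*

More smoothness gives a better exponent.

**Theorem 2.** *There is an absolute constant $C$ such that, under Assumptions 1, 2 and 3 and with $\gamma\ge C\kappa^2$,*
$$\Delta_{\text{MFA-Undo4}}(T)\le\Big(\frac\gamma n\Big)^4\Delta_0+\frac{C\kappa\rho\,\zeta^{1+\alpha}}{(\mu n)^{2+\alpha}}+\frac{C\kappa^3\zeta}{\mu\,n^3}\qquad\text{for all }T\ge0,$$
*where $n=\lfloor T/(4B)\rfloor+\gamma$.*

**Remark 2.** The leading term in Theorem 1 is of order $\kappa^2\zeta N^4/(\mu T^2)$ and does not depend on $M$. For fixed $E$, the leading term in [1, Theorem 2] is at least of order $\kappa\zeta M/(\mu T)$. Ours is smaller once $T$ exceeds a constant times $\kappa N^4/M$. The improvement is therefore a high-accuracy one.

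## 5 Advantage of MFA-Undo over Descent-Only Policies

We next show that the rates above cannot be reached by ordinary tuning or scheduling. Call a policy *descent-only* if, in every round,
$$0\le\eta_{t,k}\le\frac1L,\qquad\sum_{k\in\mathcal S_t}\omega_{t,k}\min\{1,LE_{t,k}\eta_{t,k}\}\le1. \tag{4}$$
The second condition holds whenever the aggregation weights sum to at most one. It also allows larger weights if the effective step is at most $1/L$. The class contains the full-gradient versions of both policies in [1]. Our policies satisfy (4) with $|\eta_{t,k}|$ in place of $\eta_{t,k}$, so only the signs put them outside it.

**Theorem 3.** *Let $\alpha\in[0,1]$, $\mu=1/2$ and $L=2$. For every descent-only policy $\mathcal P$ and every $T\ge1$, there are $\mu$-strongly convex losses $F_k:\mathbb R\to\mathbb R$ satisfying Assumption 2, with $\zeta=\Delta_0=1$, such that*
$$\Delta_{\mathcal P}(T)\ge\frac{c}{2^EE\,N^4}\cdot\frac1{T^{1+\alpha}}.$$
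*If $\alpha>0$, these losses also satisfy Assumption 3 with an absolute constant $\rho$.*

At $\alpha=0$, this shows that the exponent in [1] is optimal among descent-only policies. For fixed $N$ and $E$, they need $\Omega(\epsilon^{-1/2})$ times as many rounds as MFA-Undo in the worst case. For every $\alpha$, negative learning rates gain at least one full power of $T$.

## 6 Conclusions

We improved the error of multi-model FedAvg from $\mathcal O(1/T)$ to $\mathcal O(1/T^2)$ without adding state or smoothness, and to $\mathcal O(1/T^3)$ for Lipschitz Hessians. No descent-only policy attains either rate on the corresponding class of losses.

We do not know whether these exponents are optimal when both signs are allowed. It also remains open whether using more than two clients of a cohort can reduce the dependence on $N$.

## References

1. N. Bhuyan, S. Moharir, G. Joshi. Multi-model federated learning with provable guarantees. arXiv:2207.04330 (2022).
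2. N. Bhuyan, S. Moharir. Multi-model federated learning. arXiv:2201.02582 (2022).
3. B. McMahan et al. Communication-efficient learning of deep networks from decentralized data. AISTATS (2017).
4. Y. J. Cho et al. On the convergence of federated averaging with cyclic client participation. ICML (2023).
5. G. Malinovsky, S. Horváth, K. Burlachenko, P. Richtárik. Federated learning with regularized client participation. arXiv:2302.03662 (2023).
6. K. Mishchenko, A. Khaled, P. Richtárik. Random reshuffling: simple analysis with vast improvements. NeurIPS (2020).
7. Z. Liu. Random reshuffling dominates stochastic gradient descent. arXiv:2606.32005 (2026).
8. S. Rajput, K. Lee, D. Papailiopoulos. Permutation-based SGD: is random optimal? ICLR (2022).
9. S. P. Karimireddy et al. SCAFFOLD: stochastic controlled averaging for federated learning. ICML (2020).
10. L. Shaw, P. A. Whalley. Randomised splitting methods and stochastic gradient descent. arXiv:2504.04274 (2025).
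11. P. Mangold, A. Durmus, A. Dieuleveut, S. Samsonov, E. Moulines. Refined analysis of federated averaging and federated Richardson–Romberg. arXiv:2412.01389 (2024).
12. K. Emmanouilidis, E.-V. Vlatakis-Gkaragkounis, R. Vidal. Shuffling the data, stretching the step-size: sharper bias in constant step-size SGD. arXiv:2604.10373 (2026).
13. E. Hairer, C. Lubich, G. Wanner. *Geometric Numerical Integration*, 2nd edn. Springer (2006).
14. Q. Sheng. Solving linear partial differential equations by exponential splitting. IMA J. Numer. Anal. 9 (1989).
15. J. Chae, C. Yun, D. Kim. Stochastic extragradient with flip-flop shuffling & anchoring: provable improvements. NeurIPS (2024).
16. H. Shugart, J. M. Altschuler. Negative stepsizes make gradient-descent-ascent converge. Preprint (2025).

## A Appendix

### A.1 Method of Analysis

The schedule in Section 3.1 lets every model execute Algorithm 1 exactly, so it suffices to study one model. We number the clients by their roles, ignore idle rounds, and translate so that $w_*=0$. As in [1], we compare a frame with centralized gradient descent.

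We use the standard bound
$$\|x-h\nabla F(x)\|\le(1-h\mu)\|x\|,\qquad0\le h\le1/L. \tag{5}$$
It holds because $\frac12\|x\|^2-hF(x)$ is convex and $(1-h\mu)$-smooth, with zero gradient at $0$.

### A.2 Convergence of MFA-Undo and MFA-Undo4

Let $\Psi_h(x)$ be the output of Sweep$(h)$ started at $x$, and define
$$Z_h(x)=\Psi_h(x)-x+h\nabla F(x).$$
The theorems follow from two lemmas, whose proofs close this subsection.

**Lemma 1.** *Under Assumptions 1 and 2, for all $x$ and all real $h$ with $|h|L\le c$,*
$$\|Z_h(x)\|\le C|h|^3L^2(\zeta+L\|x\|). \tag{6}$$
*If Assumption 3 also holds, there is a vector $z$, independent of $x$ and $h$, such that with $r=\|x\|+|h|\zeta$,*
$$\|Z_h(x)-h^3z\|\le C|h|^3L\big(L^2r+\rho r^\alpha(\zeta+Lr)\big). \tag{7}$$

**Lemma 2.** *Let $\gamma\ge4$ and $n=l+\gamma$. Suppose $e_l\ge0$ satisfies $e_{l+1}\le(1-4/n)e_l+\sum_pA_pn^{-p-1}$ for all $l\ge 0$, where the sum is over finitely many $p\in(0,3]$ and $A_p\ge0$. Then $e_l\le(\gamma/n)^4e_0+\sum_pA_pn^{-p}$.*

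**Proof of Theorem 1:** Let $e_l$ be the norm of the global weight after $l$ frames. The condition on $\gamma$ gives $h_lL\le c$, so (5) and (6) yield
$$e_{l+1}\le(1-h_l\mu+Ch_l^3L^3)e_l+Ch_l^3L^2\zeta .$$
It also gives $Ch_l^2L^3\le\mu/2$. By (2), with $n=l+\gamma$,
$$e_{l+1}\le\Big(1-\frac4n\Big)e_l+\frac{C\kappa^2\zeta}{\mu n^3}.$$
Apply Lemma 2 with $p=2$. ∎

**Proof of Corollary 1:** Give $f_{k,y}$ the label $k+N(y-1)$, so that its owner is its label modulo $N$. For model $m$, role $i$ is played by label $i+m\pmod{N\mathcal N}$. The conflicts between models are then those of Section 3.1. If both roles in line 3 belong to one client, it performs both local runs and returns the sum of the updates.

The proof of Theorem 1 uses only the strong convexity of the average and the smoothness of its terms. It therefore applies to these $N\mathcal N$ functions. ∎

**Proof of Theorem 2:** Consider a frame with $h=h_l$ that starts at $x^{(0)}=x$, and let $e=\|x\|$. Put $x^{(s)}=\Psi_{a_sh}(x^{(s-1)})$ and $Z_s=Z_{a_sh}(x^{(s-1)})$. By (6),
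$$\|x^{(s)}-x^{(s-1)}\|\le C\big(hL\|x^{(s-1)}\|+h^3L^2\zeta\big).$$
There are four sweeps, so $\|x^{(s)}-x\|\le C(hLe+h^3L^2\zeta)$ and $\|x^{(s)}\|\le C(e+h\zeta)$. Since $\sum_sa_s=1$ and $\nabla F$ is $L$-Lipschitz,
$$\Big\|x^{(4)}-x+h\nabla F(x)-\sum_sZ_s\Big\|\le C(h^2L^2e+h^4L^3\zeta).$$

If $e>h\zeta$, then (6) gives $\|Z_s\|\le Ch^2L^2e$. If $e\le h\zeta$, then (7) applies to each sweep with $r\le Ch\zeta$. The terms $a_s^3h^3z$ cancel by (3), which leaves
$$\Big\|\sum_sZ_s\Big\|\le C\big(h^4L^3\zeta+h^{3+\alpha}L\rho\zeta^{1+\alpha}\big).$$
In both cases, (5) gives
$$\|x^{(4)}\|\le(1-h\mu+Ch^2L^2)e+C\big(h^4L^3\zeta+h^{3+\alpha}L\rho\zeta^{1+\alpha}\big).$$
The condition on $\gamma$ ensures $ChL^2\le\mu/2$. Substitute (2) and apply Lemma 2 with $p=3$ and $p=2+\alpha$. ∎

**Proof of Lemma 1:** Assume throughout that $|h|L\le1$.

*Step 1: bookkeeping.* Let $\mathcal Y$ be the set of points obtained from a global weight of the sweep by at most three maps of the form $y\mapsto y\pm\eta g_k(y)$ or $y\mapsto y+D_k(y)$. This set is finite. It contains every point at which a gradient is evaluated in Steps 2–5. Let $R=\max_{y\in\mathcal Y}\|y\|$.

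Under Assumption 3, let $H_k=\nabla^2F_k(0)$. Otherwise let $H_k=0$ and read $\rho R^\alpha$ as $L$. In both cases $\|H_k\|\le L$, and
$$\|g_k(y)-g_k(y')-H_k(y-y')\|\le\rho R^\alpha\|y-y'\|\qquad\text{for }y,y'\in\mathcal Y. \tag{8}$$
Define
$$G=\zeta+LR,\qquad G'=|h|LG+LR+\rho R^\alpha G/L.$$
For a vector $V$ depending on $(x,\eta)$, write $V=\mathcal O_n(W)$ if there is a vector $v$, independent of $(x,\eta)$, with
$$\|V\|\le CW|\eta|^nL^{n-1}G,\qquad\|V-\eta^nv\|\le CW|\eta|^nL^{n-1}G'.$$
Only the first inequality is needed for (6) and Theorem 1. The following rules hold for $y,y'\in\mathcal Y$.

- **(a)** $\eta g_k(y)=\mathcal O_1(1)$. To see this, take $v=g_k(0)$.
- **(b)** If $y-y'=\mathcal O_n(W)$, then $\eta[g_k(y)-g_k(y')]=\mathcal O_{n+1}(W)$. The first inequality follows from Assumption 2. The second follows from (8), with the vector $H_kv$.
- **(c)** The weights $W$ add under sums. Also, a quantity that is $\mathcal O_{n+1}(NW)$ is $\mathcal O_n(W)$ with $v=0$, because $N|\eta|LG\le\min\{G,G'\}$.

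For $X\in\{P_k,D_k,U_k\}$, these rules give $X(y)=\mathcal O_1(1)$ and
$$y-y'=\mathcal O_n(W)\ \Longrightarrow\ X(y)-X(y')=\mathcal O_{n+1}(W), \tag{9}$$
$$P_k(y)-D_k(y)=\tfrac\eta2\big[g_k(y-\eta g_k(y))-g_k(y)\big]=\mathcal O_2(1). \tag{10}$$
Below, the rules are nested only a bounded number of times, and the length of each long sum is recorded in $W$. The hidden constants therefore do not depend on $N$.

*Step 2: undoing an update.* Let $p=y+P_k(y)$, $y'=y+D_k(y)$ and $q=y'+\eta g_k(y')$. By (10), $y'-p=\mathcal O_2(1)$. Hence, by (b),
$$q-y=(y'-p)+\eta[g_k(y')-g_k(y)]=\mathcal O_2(1).$$
Applying (b) again,
$$D_k(y)+U_k(y+D_k(y))=\tfrac\eta2[g_k(y')-g_k(p)]+\tfrac\eta2[g_k(q)-g_k(y)]=\mathcal O_3(1). \tag{11}$$

*Step 3: one exchange.* Suppose the exchange of $i$ and $j$ starts at $y$, and lines 3, 4 and 5 produce $y_1,y_2,y_3$. Put
$$\tilde y=y+D_j(y),\qquad\delta=Q_i^j(y)-D_i(\tilde y).$$
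By (9) and (10), $\delta=\mathcal O_2(1)$. We have $y_1=\tilde y+D_i(\tilde y)+\delta$ exactly. So (9) and (11) give
$$U_i(y_1)=U_i(\tilde y+D_i(\tilde y))+\mathcal O_3(1)=-D_i(\tilde y)+\mathcal O_3(1),$$
and therefore $y_2=\tilde y+\delta+\mathcal O_3(1)$. In particular $y_2-\tilde y=\mathcal O_2(1)$, and the same argument gives $U_j(y_2)=-D_j(y)+\mathcal O_3(1)$. Thus
$$y_3-y=Q_i^j(y)-D_i(\tilde y)+\mathcal O_3(1),\qquad\text{and so}\qquad y_3-y=\mathcal O_2(1). \tag{12}$$

*Step 4: one stage.* Let $x_j$ be the global weight after stage $j$, with $x_0=x$. Let $\hat y$ be the point at which line 6 of stage $j$ starts, so that $x_j=\hat y+Q_j^j(\hat y)$.

A stage has fewer than $N$ exchanges. By (12), the point $\hat y$ and the starting point $y$ of each exchange equal $x_{j-1}+\mathcal O_2(N)$. Consequently,
$$\tilde y-x_j=(y-\hat y)+[D_j(y)-D_j(\hat y)]+[D_j(\hat y)-Q_j^j(\hat y)]=\mathcal O_2(N).$$
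By (9) and (12), the exchange of $i$ and $j$ moves the model by
$$Q_i^j(x_{j-1})-D_i(x_j)+\mathcal O_3(N).$$
Likewise, line 6 moves it by $Q_j^j(x_{j-1})+\mathcal O_3(N)$. Adding these moves and using $D_i=Q_i^{j+1}$, we obtain
$$x_j+\sum_{i\ge j+1}Q_i^{j+1}(x_j)=x_{j-1}+\sum_{i\ge j}Q_i^j(x_{j-1})+\mathcal O_3(N^2).$$
This telescopes over $j=1,\dots,N$. Since $\sum_iQ_i^1(x)=-h\nabla F(x)$,
$$Z_h(x)=\mathcal O_3(N^3). \tag{13}$$

*Step 5: the radius.* By Step 4 and (c), each stage moves the model by $\mathcal O_1(1)$, and every point of $\mathcal Y$ differs from some $x_j$ by $\mathcal O_1(1)$. Hence
$$R\le\|x\|+C|h|(\zeta+LR).$$
For $|h|L\le c$, this gives $R\le Cr$. It follows that $G\le C(\zeta+L\|x\|)$ and $|h|G\le Cr$. Under Assumption 3, we then have
$$G'\le C\big(Lr+\rho r^\alpha(\zeta+Lr)/L\big).$$
Since $N\eta=h$, the two inequalities contained in (13) give (6) and (7). ∎

**Proof of Lemma 2:** The claim holds at $l=0$. Bernoulli's inequality gives $1-s/n\le(n/(n+1))^s$ for $s\ge0$. Therefore $(1-4/n)n^{-4}\le(n+1)^{-4}$, and
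$$(1-4/n)n^{-p}+n^{-p-1}\le(1-p/n)n^{-p}\le(n+1)^{-p}.$$
The claim follows by induction on $l$. ∎

### A.3 Advantage over Descent-Only Policies

**Proof of Theorem 3:** Choose an ordered pair of distinct clients uniformly at random. Set $\xi_k=1$ for the first, $\xi_k=-1$ for the second, and $\xi_k=0$ for all others. Let $w_0=1$ and
$$F_k'(w)=w-\psi(w)+\xi_k,\qquad\psi(w)=\frac1{2N}\cdot\frac{|w|^{1+\alpha}}{1+|w|^{1+\alpha}}.$$
The function $\psi$ is $(1/N)$-Lipschitz. For $\alpha>0$, its derivative is $\alpha$-Hölder with an absolute constant. So the losses have the stated properties, and $w_*=0$.

Fix a realization of the policy, and let $\mathbb E$ average over $\xi$. It suffices to bound $\Delta=\mathbb E|w_T|$ from below. Averaging that bound over the policy's randomness then yields a single $\xi$ for which it holds.

*The recursion.* Let $u_{t,k,e}$ be the local iterate after $e$ steps, for $0\le e<E_{t,k}$. Define
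$$c_{t,k,e}=\omega_{t,k}\eta_{t,k}(1-\eta_{t,k})^{E_{t,k}-1-e},\qquad c_{t,k}=\sum_ec_{t,k,e},\qquad c_t=\sum_{k\in\mathcal S_t}c_{t,k}.$$
Then $c_{t,k}=\omega_{t,k}(1-(1-\eta_{t,k})^{E_{t,k}})$. By (4), we have $0\le c_t\le1$ and $c_{t,k,0}\ge a\,c_{t,k}$, where $a=2^{1-E}/E$. Unrolling the local steps in (1) gives
$$w_{t+1}=(1-c_t)w_t+b_t-X_t, \tag{14}$$
where $X_t=\sum_{k\in\mathcal S_t}c_{t,k}\xi_k$ and $b_t=\sum_{k,e}c_{t,k,e}\psi(u_{t,k,e})$. These satisfy
$$\mathbb EX_t=0,\qquad|X_t|\le c_t,\qquad a\,c_t\psi(w_t)\le b_t\le\frac{c_t}{2N}.$$
By induction $|w_t|\le2$. Hence $d_t=w_{t+1}-w_t$ satisfies $|d_t|\le4c_t$.

*Small final error forces small iterates.* Let $\pi_t=\prod_{\tau=t}^{T-1}(1-c_\tau)$, with $\pi_T=1$. By (14),
$$\Delta\ge\mathbb Ew_T=\pi_0+\sum_{t<T}\pi_{t+1}\mathbb Eb_t .$$
If $\pi_0\ge1/2$, we are done. Otherwise let $s$ be the largest index with $\pi_s<1/2$, and let all sums below run over $s\le t<T$. In this range $\pi_{t+1}\ge1/2$, and $\sum_t c_t\ge1-\pi_s>1/2$.

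Put $p=2+\alpha$. Since $\psi(w)\ge|w|^{p-1}/(10N)$ on $[-2,2]$,
$$J:=\sum_tc_t\,\mathbb E|w_t|^{p-1}\le\frac{20N}{a}\,\Delta. \tag{15}$$

*Small iterates force small moves.* Over any interval of length $\ell$, the derivative of $|w|^p$ increases by at least $p\,2^{2-p}\ell^{p-1}$. Integrating gives
$$|w_{t+1}|^p\ge|w_t|^p-p|w_t|^{p-1}|d_t|+\tfrac12|d_t|^p.$$
We sum over $t$ and use $p\le3$, $|d_t|\le4c_t$ and $|w_T|^p\le4|w_T|$ to get
$$\sum_t\mathbb E|d_t|^p\le8\Delta+24J. \tag{16}$$

*The moves cannot all be small.* Fix $k\in\mathcal S_t$. The probability that $k$ is the only chosen client in $\mathcal S_t$ is
$$\frac{2(N-N/M)}{N(N-1)}\ge\frac1N,$$
and on this event $|X_t|=c_{t,k}$. These events are disjoint, so $\mathbb E|X_t|\ge c_t/N$. By (14),
$$\frac{c_t}{2N}\le\mathbb E|d_t|+c_t\,\mathbb E|w_t|.$$
Raise this to the power $p$. Jensen's inequality, together with $c_t\le1$ and $|w_t|\le2$, gives
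$$\Big(\frac{c_t}{2N}\Big)^p\le4\,\mathbb E|d_t|^p+8c_t\,\mathbb E|w_t|^{p-1}.$$
Hölder's inequality gives $\sum_tc_t^p\ge2^{-p}T^{1-p}$. Summing over $t$ and using (15) and (16),
$$(4N)^{-p}\,T^{-1-\alpha}\le32\Delta+104J\le\frac{CN}{a}\,\Delta .$$
Since $p\le3$ and $a=2^{1-E}/E$, the theorem follows. ∎
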